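# The Limits of Matrix Scaling for Average Consensus in Directed Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Matrix scaling builds consensus weights from three numbers per node: a self-weight, a transmit gain, and a receive gain. We determine how fast the resulting time-invariant iteration can average on a strongly connected directed graph with $n$ nodes, when these numbers are chosen with full knowledge of the graph. The cost is the error summed over all iterations, which for nonnegative weights equals the averaging time up to a factor of two. The worst-case optimal cost is $2^{\Theta(n)}$. The lower bound holds on graphs of bounded degree, and also for negative and complex gains. It is NP-hard to distinguish graphs with optimal cost $O(n^4)$ from graphs with optimal cost $2^{\Omega(n)}$. On some graphs, negative gains reduce the cost from exponential to polynomial. Finally, adding or alternating two nonnegative scalings always achieves $O(n^2)$, the worst-case order for unrestricted edge weights. This last design is centralized, and its gains span an exponential range.**

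***Index Terms*—Average consensus, directed graph, matrix scaling, negative weights, computational complexity.**

## I. Introduction and Background

A network can average the values held by its nodes by repeatedly applying a primitive doubly stochastic matrix that respects its links. If every link can be given its own weight, such a matrix exists on every strongly connected graph with self-weights, and the best one-step contraction can be found by semidefinite programming [2], [3].

Separate link weights are not always available. A broadcasting node sends the same signal to all of its out-neighbors. A receiving node may be unable to tell the senders apart, or may observe only the sum of their signals [4]. Each node can then multiply what it sends by one gain and what it hears by another, so weight design becomes a matrix scaling problem.

Domínguez-García and Hadjicostis [1] showed that transmit gains and self-weights suffice for double stochasticity, and gave distributed algorithms that find them. They contrasted this with classical two-sided scaling [5], and suggested negative weights as a possible route to faster convergence. Particular weight rules are known to be exponentially slow on some directed graphs [6]. This leaves open whether a better choice of gains would always be fast.

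In this paper, we show that it would not. On an explicit family of graphs, every fixed choice of gains and self-weights that computes the average needs exponential time or has an exponentially large transient. This includes negative and complex choices. Recognizing the graphs on which scaling is fast is NP-hard, even with an exponential gap between the two cases. Negative gains are nevertheless useful: on a second family, they give a monotonically decreasing error and polynomial averaging time, while all nonnegative gains need exponential time.

The obstruction is specific to a single scaling. With two scalings, used in parallel or in alternate steps, the averaging time is $O(nD)$ on every strongly connected graph of diameter $D$. The price is a wide range of gains, and we show that a superpolynomial range is unavoidable for nonnegative designs of the parallel type.

Section II collects notation and two elementary estimates. Section III defines the model and its cost. Section IV proves the results and relates them to earlier work, and Section V lists open questions.

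## II. Preliminaries

### A. Notation

Transposition is denoted by a prime. The all-ones vector is $\mathbf 1$, the indicator of a set $\mathcal S$ is $\mathbf 1_{\mathcal S}$, and $J=\mathbf 1\mathbf 1'/n$. Norms are Euclidean or spectral, and $\sigma_1\ge\dots\ge\sigma_n$ denote singular values. Matrices may be complex unless stated otherwise. We use the fact that a minor of order $k$ has modulus at most $\sigma_1\cdots\sigma_k$ [7, Ch. 3].

### B. Graph Theoretic Notions

Graphs are directed and strongly connected, with $n\ge2$ nodes and no self-loops. We write $i\to j$ if $j$ hears $i$. The adjacency matrix $A$ has $a_{ji}=1$ in that case and $a_{ji}=0$ otherwise. A *cut* is a nonempty proper set of nodes.

A matrix $L$ is *balanced* if $L\mathbf 1=0$ and $\mathbf 1'L=0$. Its *weight* on $i\to j$ is $w_{ji}=-L(j,i)$. The total weight leaving a cut then equals the total weight entering it. Moreover,

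$$\|Lx\|,\ \|L'x\|\ \ge\ \sigma_{n-1}(L)\,\|x-Jx\|, \tag{1}$$

and, for real $L$ and $x$,

$$x'Lx=\tfrac12\sum_{j\ne i}w_{ji}(x_j-x_i)^2. \tag{2}$$

### C. Ancillary Results

*Lemma 1:* Let $L$ be balanced, and let $w$ be the total weight leaving a cut $\mathcal S$. Then $|w|\ge\sigma_{n-1}(L)/2$ in each of the following cases: (i) all weights are nonnegative; (ii) one of $L\mathbf 1_{\mathcal S}$ and $L'\mathbf 1_{\mathcal S}$ has at most one nonzero entry inside $\mathcal S$ and at most one outside.

*Proof:* The entries of either vector sum to $w$ inside $\mathcal S$ and to $-w$ outside. In both cases, one of the vectors therefore has norm at most $\sqrt2|w|$. Now apply (1), with $\|\mathbf 1_{\mathcal S}-J\mathbf 1_{\mathcal S}\|^2\ge1/2$. ■

*Lemma 2:* Let $x$ range over real vectors orthogonal to $\mathbf 1$.

(i) If nonnegative weights $w_{ji}$ carry at least $\phi$ out of every cut, then $\sum_{j\ne i}w_{ji}(x_j-x_i)^2\ge\phi\|x\|^2/n^2$.

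(ii) Let $P$ be doubly stochastic with diagonal entries at least $1/2$. If $\sum_{j\ne i}p_{ji}(x_j-x_i)^2\ge\lambda\|x\|^2$ for all $x$, where $\lambda>0$, then $\sum_{k\ge0}\|P^k-J\|\le4/\lambda$.

*Proof:* (i) Sort the entries of $x$. Each $(x_j-x_i)^2$ is at least the sum of the squared gaps between consecutive entries that it spans, and each gap is spanned by weight at least $\phi$. The sum is thus at least $\phi(\max x-\min x)^2/n\ge\phi\|x\|^2/n^2$.

(ii) We have

$$\|x\|^2-\|Px\|^2=\sum_j\sum_{i<l}p_{ji}p_{jl}(x_i-x_l)^2\ge\tfrac\lambda2\|x\|^2,$$

by keeping the terms with $j\in\{i,l\}$. Hence $\|P-J\|\le1-\lambda/4$. ■

## III. Average Consensus via Node Gains

### A. Model and Cost

Consider the iteration

$$x_j[k+1]=s_jx_j[k]+r_j\sum_i a_{ji}t_ix_i[k],$$

where $s_j$, $r_j$, and $t_j$ are the self-weight, receive gain, and transmit gain of node $j$. Its matrix is $S+RAT$, with $S,R,T$ diagonal. More generally, an *$m$-channel matrix* has the form

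$$W=S+\sum_{c=1}^mR_cAT_c. \tag{3}$$

We call it *nonnegative* if all gains and self-weights are nonnegative. The matrices of [1] are one-channel matrices with $R=I$. Sinkhorn scalings of $A+I$, equal-neighbor weights, and the out-degree weights used in push-sum [8] are also one-channel.

Suppose that $W^k$ converges to a matrix $\Pi$ of rank one. We define the *cost* and the *skew* of $W$ by

$$\tau(W)=\sum_{k\ge0}\|W^k-\Pi\|,\qquad \Lambda(W)=\frac{\max_{j,i}|\Pi(j,i)|}{\min_{j,i}|\Pi(j,i)|}\in[1,\infty].$$

We call $W$ *averaging* if $\Pi=J$, in which case $\Lambda(W)=1$.

*Remark 1:* For averaging $W$, let $k_{1/2}$ be the least $k$ with $\|W^k-J\|\le1/2$. Since $W^{k+l}-J=(W^k-J)(W^l-J)$,

$$k_{1/2}/2\ \le\ \tau(W)\ \le\ 2k_{1/2}\max_k\|W^k-J\|.$$

For nonnegative $W$ the maximum is one, so $\tau$ is the averaging time up to a factor of two. In general, exponential cost means exponential time or exponential overshoot. □

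### B. Balanced Scalings and Random Walks

A *balanced scaling* is a balanced matrix $L$ of rank $n-1$ with weights $w_{ji}=r_ja_{ji}t_i$, normalized so that $\|L\|=1$. Its condition number is $\kappa=1/\sigma_{n-1}(L)$. All its weights have modulus at most one. All its gains are nonzero, since a zero gain would give a zero row or column, and hence a second null vector.

*Lemma 3:* If the powers of $W$ converge to a matrix of rank one, then $\|I-W\|\le\tau(W)$ and $\sigma_{n-1}(I-W)\ge1/\tau(W)$. If $W$ is also one-channel and has finite skew, then the graph has a balanced scaling with $\kappa\le\Lambda(W)\tau(W)^2$. For averaging $W$, it is a positive multiple of $I-W$.

*Proof:* First, $\|I-W\|\le\|I-\Pi\|+\|W-\Pi\|\le\tau(W)$. Next,

$$\sum_{k\ge0}(W^k-\Pi)(I-W)=I-\Pi,$$

so $\|x\|\le\tau(W)\|(I-W)x\|$ on the hyperplane $\ker\Pi$. This bounds $\sigma_{n-1}$.

Write $\Pi=ab'$, so that $Wa=a$ and $b'W=b'$. The matrix $\mathrm{diag}(b)(I-W)\mathrm{diag}(a)$ is balanced and has weights of the required form. The two diagonal factors multiply $\sigma_1/\sigma_{n-1}$ by at most $\Lambda(W)$. ■

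For a positive vector $r$, the *$r$-walk* moves from each node to an out-neighbor $j$ with probability proportional to $r_j$. Let $H(r)$ be its largest expected hitting time between two nodes.

*Lemma 4:* For every $r>0$, there is a nonnegative averaging one-channel matrix $P$ with $\tau(P)\le16n^2H(r)$.

*Proof:* Let $q_{ji}$ be the transition probabilities and $\pi$ the stationary distribution. Following [1, Lemma 1], set $p_{ji}=q_{ji}\pi_i/2$ for $j\ne i$, and $p_{ii}=1-\pi_i/2$. This matrix is one-channel and doubly stochastic.

A round trip between a node inside a cut and a node outside takes expected time at most $2H(r)$, and leaves the cut at least once. The stationary frequency of exits is therefore at least $1/(2H(r))$. Apply Lemma 2 with $\phi=1/(4H(r))$. ■

## IV. Averaging with One and Two Scalings

### A. One Scaling Has Exponential Worst-Case Cost

We construct a subgraph that forces the receive gain after its exit to be exponentially larger than the receive gain at its entry, unless the scaling is badly conditioned. Two copies that feed each other cannot both meet this requirement.

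*1) Graph Construction:* Let $N\ge2$ and $M=3N+4$. A *ladder* has nodes $1,\dots,M$ and levels $\mathcal V_k=\{3k,3k+1,3k+2\}$ for $1\le k\le N$. Its edges are:

- the path edges $i\to i+1$, for $1\le i<M$;
- the back edges $3(k+1)+\alpha\to3k+\beta$, for $1\le k<N$ and distinct $\alpha,\beta\in\{0,1,2\}$;
- the eight end edges $i\to1$, for $2\le i\le5$, and $M\to j$, for $M-4\le j\le M-1$.

A graph contains a ladder with *entry* $1$ and *target* $h$ if the ladder is an induced subgraph and $M\to h$ is the only edge leaving it. Edges entering the ladder are unrestricted.

Let $\mathcal G_N$ consist of two ladders, each having the entry of the other as its target. It has $n=6N+8$ nodes, a Hamiltonian cycle, and in- and out-degrees at most five.

*2) Convergence Analysis:* The argument compares two determinants, each of which is a single monomial in the gains. Signs and phases therefore cannot cause cancellation.

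*Lemma 5:* If a graph contains a ladder with entry $1$ and target $h$, then every balanced scaling satisfies

$$|r_1/r_h|^4\le2^{1-N}(n\kappa)^{10}.$$

*Proof:* Let $K$ be the principal submatrix of $L$ on the ladder. Put $u_i=r_{i+1}t_i$ for $i<M$, and $u_M=r_ht_M$.

If $x$ is supported on the ladder, then $Lx$ consists of $Kx$ and the single further entry $-\mathbf 1'Kx$ at $h$. Hence $\|Lx\|^2\le n\|Kx\|^2$. Also $\|x-Jx\|^2\ge\|x\|^2/n$, because $M<n$. By (1), all singular values of $K$ are at least $s:=1/(n\kappa)$. Since $\mathbf 1'K=(0,\dots,0,u_M)$, it follows that $|u_M|\ge s$.

Replace each row $k$ of $K$ by the sum of rows $1,\dots,k$. The columns of $L$ sum to zero, and $i\to i+1$ is the only forward edge at $i$. The result is therefore upper triangular with diagonal $u_1,\dots,u_M$, so

$$\det K=u_1u_2\cdots u_M\ne0. \tag{4}$$

Let $\mu$ be the minor of $K$ with rows $\mathcal V_1,\dots,\mathcal V_{N-1}$ and columns $\mathcal V_2,\dots,\mathcal V_N$. No edge descends more than one level, so this submatrix is block triangular. Each diagonal block is, up to sign, a two-sided scaling of

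$$\begin{bmatrix}0&1&1\\1&0&1\\1&1&0\end{bmatrix},$$

which has determinant two. Consequently,

$$\mu=\pm2^{N-1}(r_3\cdots r_{M-5})(t_6\cdots t_{M-2}).$$

The product of the weights on the end edges is

$$E=r_1^4\,(t_2\cdots t_5)\;t_M^4\,(r_{M-4}\cdots r_{M-1}),$$

and $|E|\le1$. Multiplying, and using $t_M=u_M/r_h$, gives

$$|\mu|\ge|\mu E|=2^{N-1}|u_2\cdots u_{M-2}|\,|u_M|^4\,|r_1/r_h|^4. \tag{5}$$

The minor has order $M-7$, so $|\mu|\le s^{-7}|\det K|$. By (4) and (5),

$$2^{N-1}|r_1/r_h|^4\le\frac{|u_1u_{M-1}|}{s^7|u_M|^3}\le s^{-10}.$$

■

*Theorem 1:* Let $W$ be any complex one-channel matrix on $\mathcal G_N$ whose powers converge to a matrix of rank one. Then

$$\Lambda(W)\,\tau(W)^2\ge\frac{2^{(n-14)/60}}{n}.$$

In particular, every averaging one-channel matrix on $\mathcal G_N$ has cost $2^{\Omega(n)}$.

*Proof:* We may assume that the skew is finite. Take the balanced scaling of Lemma 3. The ratios in Lemma 5 for the two ladders are reciprocals, so one of them is at least one. Thus $(n\kappa)^{10}\ge2^{N-1}$, where $N-1=(n-14)/6$. ■

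*Remark 2:* The skew term extends the bound to methods that correct a nonuniform limit afterwards, such as ratio consensus with a fixed one-channel matrix. If the underlying iteration has polynomial cost on $\mathcal G_N$, the correction factors must differ exponentially between nodes. □

The next corollary covers time-varying transmit gains, including all four algorithms of [1].

*Corollary 1:* On $\mathcal G_N$, the following hold uniformly over $r>0$.

1) $H(r)\ge2^{\Omega(n)}$.
2) Let $P[0],P[1],\dots$ be nonnegative column stochastic one-channel matrices with common receive gains $r$. If $\|P[k-1]\cdots P[0]-J\|\le1/(2n)$, then $k\ge2^{\Omega(n)}$.

*Proof:* The first claim follows from Theorem 1 and Lemma 4. For the second, each $P[l]$ either holds the $r$-walk in place or advances it by one step. Every entry of the product is at least $1/(2n)$. The walk therefore visits any given node within $k$ steps with probability at least $1/(2n)$, from any start. Hence $H(r)\le2nk$. ■

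The order of the exponent in Theorem 1 is optimal. It is attained by Osborne's balancing [9].

*Theorem 2:* Every strongly connected graph has a nonnegative averaging one-channel matrix with cost at most $8n^44^n$.

*Proof:* Minimize $\sum_{i\to j}d_j/d_i$ over $d>0$. Strong connectivity bounds all ratios $d_j/d_i$ on sublevel sets, so a minimizer exists. The first-order conditions say that the weights $w_{ji}=d_j/d_i$ are balanced. Comparison with $d=\mathbf 1$ shows that their total is at most $n^2$.

Number the nodes so that $d_1\le\dots\le d_n$, and put

$$\lambda_k=\frac{d_{k+1}}{d_k},\qquad\alpha_k=\sum_{i\le k}\frac{d_i}{d_k},\qquad\beta_k=\sum_{i\ge k}\frac{d_k}{d_i}.$$

The weight leaving $\{1,\dots,k\}$ is at least $\lambda_k$, and the weight entering is at most $\alpha_k\beta_{k+1}/\lambda_k$. Hence $\lambda_k\le\alpha_k$ or $\lambda_k\le\beta_{k+1}$.

Now $\alpha_{k+1}=1+\alpha_k/\lambda_k$ is always at most $2\alpha_k$, and is at most $2\alpha_k/\lambda_k$ when $\lambda_k\le\alpha_k$. Since $\alpha_1=1\le\alpha_n$, the product of the $\lambda_k$ of this first kind is at most $2^{n-1}$. The recursion $\beta_k=1+\beta_{k+1}/\lambda_k$ gives the same bound for the second kind. Thus $d_n/d_1\le4^n$, and every edge weight is at least $4^{-n}$.

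Take $p_{ji}=w_{ji}/(2n^2)$, complete the diagonal, and apply Lemma 2. ■

*Example 1:* Let $\mathcal F_n$ have the edges $i\to i+1$ and all edges $l\to i$ with $l>i$. With transmit gains only, balance requires $t_i=i\sum_{l>i}t_l$ for $i<n$. We may then take all gains positive, and $t_1\ge(n-1)!\,t_n$. Lemma 1 for the cut $\{n\}$ gives $\kappa\ge(n-2)!/2$. The worst-case cost without receive gains is therefore $2^{\Omega(n\log n)}$. □

### B. Recognizing When One Scaling Suffices Is NP-Hard

A ladder separates two receive gains exponentially. We use these two scales as truth values.

*1) Graph Construction:* A *gate* is a pair of nodes $e,f$ with edges $e\to f$ and $f\to e$, where $e\to f$ is the only edge leaving $e$ and the only edge entering $f$. The other in-neighbors of $e$ are its *feeders*. Each feeder has exactly one further out-neighbor, called an *input* of the gate. The other out-neighbors of $f$ are its *outputs*. We require either one feeder and at most three outputs, or one output and at most three feeders.

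In monotone 3-SAT, each clause has at most three literals, all positive or all negative. The problem is NP-complete [10, Problem LO2]. Given a formula, form a graph from:

- a hub $h$, and a ladder with entry $z$ and target $h$;
- for each variable $i$, a node $v_i$ and the edge $v_i\to h$;
- for each positive clause $C$, a gate with input $h$ and outputs $v_i$, $i\in C$;
- for each negative clause $C$, a gate with inputs $v_i$, $i\in C$, and output $z$.

Each input of each gate has a new feeder, whose only in-neighbor is $h$. Finally, join $h$ to $z$ and to each $v_i$ by a path of length two through a new node. Choose $N$ linear in the size of the formula, above a sufficiently large absolute constant, and such that $N\ge n/4$.

*2) Convergence Analysis:* A gate forces some output gain to be nearly as large as some input gain.

*Lemma 6:* In any balanced scaling, each gate has an input $b$ and an output $a$ with $|r_a|\ge|r_b|/(36\kappa^2)$.

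*Proof:* The cut $\{e,f\}$ satisfies Lemma 1(ii), using $L'$ if there is one feeder and $L$ if there is one output. Hence some edge from a feeder to $e$, and some edge $f\to a$ to an output, have weights of modulus at least $1/(6\kappa)$. Let $b$ be the input of that feeder. Weights on edges with a common tail are proportional to the receive gains, and no weight exceeds one in modulus. Thus $|r_e|\ge|r_b|/(6\kappa)$ and $|r_a|\ge|r_e|/(6\kappa)$. ■

*Theorem 3:* Given a strongly connected graph with $n$ nodes, it is NP-hard to distinguish between the following cases.

1) Some nonnegative averaging one-channel matrix has cost at most $256n^4$.
2) Every complex averaging one-channel matrix has cost at least $2^{n/250}$.

*Proof:* Suppose that the formula is satisfiable, and fix a satisfying assignment. Give ladder node $j$ the gain $r_j=(8n)^{j-M-1}$. Give the gain $r_z$ to each false variable and to the node $e$ of each negative clause. Give all other nodes gain one.

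Inside the ladder, the $r$-walk moves forward with probability at least $1-1/(2n)$. It therefore runs straight to $h$ with probability at least $1/2$. From the node $f$ of any gate, it moves to an output with probability at least $1/2$. So, from any node, it reaches $h$ within $n$ steps with probability at least $1/4$.

Every gate has a feeder from which the walk moves to $e$ with probability $1/2$; for a negative clause, use a false variable. So, from $h$, the walk reaches any given node within $n$ steps with probability at least $1/(2n)$. Thus $H(r)\le16n^2$, and Lemma 4 gives the first case.

Suppose now that the formula is unsatisfiable, and take any balanced scaling. Declare variable $i$ true when $|r_{v_i}|\ge|r_h|/(36\kappa^2)$. By Lemma 6, all positive clauses are satisfied. Some negative clause must then contain only true variables, and Lemma 6 gives $|r_z|\ge|r_h|/(36\kappa^2)^2$. By Lemma 5,

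$$\kappa^{26}\ge\frac{2^{n/4-1}}{36^8n^{10}}.$$

Lemma 3 gives $\tau\ge\sqrt\kappa$, and the second case follows because $n$ is large. ■

### C. Negative Gains Can Give an Exponential Speedup

If the back edges of the ladder form three separate lanes, the determinant loses its factor of two. An obstruction remains for nonnegative gains, but signs can remove it.

*1) Graph Construction:* Let $N\ge2$ be even, and now let $M=3N+5$. Take the path $1\to2\to\dots\to M$ and the back edges $k\to k-2$ for $3\le k\le M-1$. For $a=1,2,3$, add a gate $e_a,f_a$ with input $M-3+a$ and output $a$. Its feeder is a new node whose only in-neighbor is $M$. The resulting graph $\mathcal H_N$ has $n=M+9$ nodes.

*2) Convergence Analysis:* Write $u_k$ for the weight on $k\to k+1$, and $d_k$ for the weight on $k\to k-2$.

*Theorem 4:* On $\mathcal H_N$, every nonnegative averaging one-channel matrix has cost $2^{\Omega(n)}$. There is, however, a real averaging one-channel matrix $W$ with $\|W-J\|\le1-\Omega(n^{-6})$, and hence with cost $O(n^6)$.

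*Proof:* In a balanced scaling, $u_k/d_k=r_{k+1}/r_{k-2}$, so

$$\prod_{k=3}^{M-1}\frac{u_k}{d_k}=\frac{r_{M-2}r_{M-1}r_M}{r_1r_2r_3}. \tag{6}$$

By Lemma 6, the right side has modulus at most $(36\kappa^2)^3$. Suppose that the weights are nonnegative. Balance at the cut $\{1,\dots,k\}$ gives

$$u_k\ge d_{k+1}+d_{k+2}\ge2\sqrt{d_{k+1}d_{k+2}},\qquad3\le k\le M-3,$$

and Lemma 1 gives $u_{M-2},u_{M-1}\ge1/(2\kappa)$. Since $0<d_k\le1$, the left side of (6) is at least $2^{M-7}/\kappa^2$. Thus $\kappa^8\ge2^{M-7}/36^3$, and Lemma 3 proves the first claim.

For the second claim, we build a balanced matrix $L$, without normalization, as a sum of weighted cycles. Put $\theta=1/(12M)$.

- For $3\le k\le M-1$, give the triangle $k-2\to k-1\to k\to k-2$ the weight $d_k=-1/2$ if $k\equiv2\pmod 3$, and $d_k=1$ otherwise.
- For each gate, take two cycles of weight $\theta$. Both start with the edge from $M$ to the feeder. One continues to the input, and the other through $e_a,f_a$ to the output. Both return to $M$ along the path.
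- Give each cycle $e_a\to f_a\to e_a$ a common weight $\gamma>0$, chosen below.

These weights come from gains if there are nonzero $r_j$ to which the outgoing weights of each node are proportional. The condition at $M$ involves only the feeders, which we give equal gains. The remaining conditions are

$$\frac{r_{k+1}}{r_{k-2}}=\frac{u_k}{d_k},\qquad\frac{r_{e_a}}{r_{M-3+a}}=1,\qquad\frac{r_a}{r_{e_a}}=\frac\theta\gamma.$$

They link the gains in the single cyclic order

$$1,4,\dots,M-1,\ e_2,\ 2,5,\dots,M,\ e_3,\ 3,6,\dots,M-2,\ e_1.$$

They are therefore solvable exactly when $\gamma^3=\theta^3\prod_{k=3}^{M-1}u_k/d_k$. This product does not depend on $\gamma$.

We have $\prod d_k=2^{-N}$, since $N$ is even. The triangles contribute $N$ repetitions of $(1/2,1/2,2)$ to $u_3,\dots,u_{M-3}$, then $1$ to $u_{M-2}$ and $0$ to $u_{M-1}$. The other cycles add between $\theta$ and $6\theta$ to each $u_k$. Hence

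$$0<\prod_{k=3}^{M-1}\frac{u_k}{d_k}\le6\theta(1+12\theta)^M\le1,$$

and the conditions hold for some $\gamma\in(0,\theta]$.

Next, we bound the quadratic form (2). Put $g_k=x_{k+1}-x_k$ and $q(a,b)=a^2+b^2+(a+b)^2$. Triangle $k$ contributes $d_k\,q(g_{k-2},g_{k-1})/2$. Completing the square in $b$ gives the first of the inequalities

$$q(a,b)+q(b,c)\ge\tfrac32(a^2+c^2),\qquad\tfrac12q(a,b)\le\tfrac32(a^2+b^2).$$

The signs of the $d_k$ follow the pattern $++-++-\cdots++$. Each negative triangle is thus offset by one term from each neighboring positive pair, and the triangles contribute a nonnegative total.

The other cycles carry at least $\theta$ out of every cut. By Lemma 2(i), $x'Lx\ge\theta\|x\|^2/(2n^2)$ for real $x\perp\mathbf 1$. The absolute row and column sums of $L$ are at most eight, so $\|L\|\le8$. For $W=I-\alpha L$ with $\alpha=\theta/(128n^2)$, we obtain

$$\|W-J\|^2\le1-\frac{\alpha\theta}{n^2}+64\alpha^2=1-\frac{\theta^2}{256n^4}.$$

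■

### D. Two Scalings Always Suffice

Widely separated transmit gains make each node hear essentially one in-neighbor, which selects a tree directed away from a root. Widely separated receive gains select a tree directed toward the root. Suitable weights on the two trees balance each other.

*1) Algorithm Formulation:* For this construction, $A$ may have arbitrary positive entries on the edges, lying between $a_{\min}$ and $a_{\max}$. Let $D$ be the diameter of the graph.

**Algorithm 1**

1. **Set:** $\varepsilon=a_{\min}/(32n^5a_{\max})$ and $\theta=1/(10n)$.
2. **Channel 1:** Give the nodes distinct ranks $\rho(i)\in\{1,\dots,n\}$ in order of distance from node 1. The parent of $j\ne1$ is its in-neighbor of least rank. Let $n_j$ be the size of the subtree at $j$. Set $t_i=\varepsilon^{\rho(i)}$, $r_1=0$, and $r_j=n_j/\sum_ia_{ji}t_i$ for $j\ne1$.
3. **Channel 2:** Apply step 2 to $A'$, and exchange the transmit and receive gains.
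4. **Balance:** Let $L_1,L_2$ have the weights of the two channels and zero column sums. Solve $(L_1+L_2)\delta=0$ with $\mathbf 1'\delta=n$. Replace each $L_c$ by $L_c\,\mathrm{diag}(\delta)$.
5. **Output:** $P=I-\theta(L_1+L_2)$, $P_1=I-\theta L_1$, and $P_2=I-\theta L_2\,\mathrm{diag}(P_1\mathbf 1)^{-1}$.

The nodes can run $P$ on two channels. They can instead alternate $P_1$ and $P_2$ on one channel, and read their values at even times.

*2) Convergence Analysis:*

*Theorem 5:* On every strongly connected graph, $P$ is a nonnegative averaging two-channel matrix with $\tau(P)\le40nD$. The matrices $P_1,P_2$ are nonnegative, column stochastic, and one-channel. Their product is averaging, with $\tau(P_2P_1)\le80nD$.

*Proof:* Put on each tree edge the size of the subtree that it cuts off, and let $w^0$ be the sum over both trees. Each node other than the root has net inflow one in the first tree and net outflow one in the second. The associated matrix $L_0$ is therefore balanced.

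Both trees have depth at most $D$. Applying the Cauchy–Schwarz inequality along each tree path gives, for real $x\perp\mathbf 1$,

$$\sum_{j\ne i}w^0_{ji}(x_j-x_i)^2\ge\frac2D\sum_j(x_j-x_1)^2\ge\frac2D\|x\|^2. \tag{7}$$

By (2), $\|L_0x\|\ge\|x\|/D$.

Put $\eta=1/(32n^4)$. Before step 4, channel 1 delivers total weight $n_j$ to each $j\ne1$, and all but a fraction $\eta$ of it lies on the tree edge. The mirrored statement holds for channel 2. The weights thus differ from $w^0$ by at most $4n^2\eta$ in total, so $\|L_1+L_2-L_0\|\le8n^2\eta$.

The union of the trees is strongly connected, so $\delta$ is unique and positive, with $\|\delta\|\le n$. Therefore

$$\|\delta-\mathbf 1\|\le D\|L_0\delta\|\le8n^4\eta=1/4.$$

After step 4, the combined weights $w$ are balanced and satisfy $w\ge w^0/2$. At most $2.5n$ leaves, or enters, any node. Thus $P$ is doubly stochastic with diagonal at least $3/4$. By (7), Lemma 2(ii) applies with $\lambda=\theta/D$.

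The diagonal of $P_1$ is at least $3/4$, and $y=P_1\mathbf 1$ has entries in $[3/4,5/4]$. Hence the diagonal of $P_2$ is at least $2/3$. Moreover,

$$P_2P_1\mathbf 1=y-\theta L_2\mathbf 1=\mathbf 1.$$

So $P_2P_1$ is doubly stochastic with diagonal at least $1/2$. For $j\ne i$, its $(j,i)$ entry is at least

$$P_2(j,j)P_1(j,i)+P_2(j,i)P_1(i,i)\ge\theta w_{ji}/2.$$

Lemma 2(ii) now applies with $\lambda=\theta/(2D)$. ■

We return to zero-one adjacency matrices. Let $\tau_m(n)$ be the worst case, over graphs with at most $n$ nodes, of the infimum cost of an averaging $m$-channel matrix.

*Corollary 2:* Whether the gains and self-weights are nonnegative, real, or complex,

$$\tau_1(n)=2^{\Theta(n)},\qquad\tau_m(n)=\Theta(n^2)\quad\text{for all }m\ge2.$$

The worst-case optimal cost with unrestricted edge weights is also $\Theta(n^2)$.

*Proof:* By Theorems 1, 2, and 5, only the quadratic lower bound remains. On a directed ring, an averaging matrix has the same weight $a$ on every edge. Put $\zeta=a(1-\bar a)$, so that $\mathrm{Re}\,\zeta\le1/4$. For each $n$th root of unity $\omega$, the eigenvalue $1-a+a\omega$ has squared modulus $1-2\,\mathrm{Re}(\zeta(1-\omega))$. The mean of these values over the two roots nearest to one is at least $1-\pi^2/n^2$. Hence $\tau\ge n^2/\pi^2$. ■

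The wide range of gains in Algorithm 1 cannot be reduced to a polynomial one.

*Theorem 6:* Let $P$ be a nonnegative averaging $m$-channel matrix on the graph $\mathcal F_n$ of Example 1. Suppose that the nonzero receive gains within each channel differ by a factor of at most $\Gamma$. Then

$$n-1\le6m\,(1+\log_2\Gamma)\,(2+\log_2\tau(P)).$$

In particular, polynomial cost with a fixed number of channels requires $\Gamma\ge2^{\Omega(n/\log n)}$.

*Proof:* The weight $u_i$ on $i\to i+1$ is the whole weight leaving $\{1,\dots,i\}$. By Lemmas 1 and 3, $1/(2\tau(P))\le u_i\le1$. Fix a channel, and let $y_i=r_{i+1}t_i/u_i\le1$ be its share of this weight. The shares sum to $n-1$ over all indices and channels.

Divide the indices with $y_i>0$ into at most $(1+\log_2\Gamma)(2+\log_2\tau(P))$ classes, within each of which $r_{i+1}$ and $u_i$ vary by at most a factor of two. Consider a class with at least three members, and let $a<b$ be its two smallest. For every other member $i$, the edge $i\to a+1$ enters $\{1,\dots,b\}$ with weight at least

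$$r_{a+1}t_i\ge y_iu_i/2\ge y_iu_b/4.$$

By balance, these members have total share at most four. Every class therefore has total share at most six. ■

### E. Comparison to Existing Work

The algorithms of [1] and the related ones of [11] construct doubly stochastic weights in a distributed manner. Our lower bounds concern the matrices themselves, so they hold however the gains are computed. Rescaling columns by a stationary vector, used in Lemma 4 and in step 4 of Algorithm 1, is taken from [1].

The exponential example of [6] concerns a prescribed weight rule, whereas Theorem 1 allows the gains to be optimized for the graph. Olshevsky and Tsitsiklis [12] observed that fast agreement can be obtained at the price of very unequal influence. Liang et al. [13] study the effect of such skew on optimization. Theorem 1 gives an exponential tradeoff of this kind for node gains. The ladder is related in spirit to the exponential ill-conditioning of banded Toeplitz matrices [14], but its proof assumes no periodicity of the weights.

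Xiao and Boyd [2] observed that optimal edge weights may be negative. With free edge weights, the resulting improvement in $\tau$ is at most polynomial, by Theorem 5. Theorem 4 shows that it can be exponential under scaling. Blondel and Tsitsiklis [15] proved NP-hardness for several structured stabilization problems. In Theorem 3, a convergent design always exists, and the hardness lies in estimating the best speed.

The $r$-walk is the network choice model of Kumar et al. [16]. On undirected graphs, degree-based vertex weights give quadratic hitting times [17]. Corollary 1 rules out any subexponential directed analogue, even with global information. Finally, building balanced edge weights from cycles [3] and estimating convergence along paths [18] are standard techniques. The contribution of Theorem 5 is to realize such weights with two scalings.

## V. Concluding Remarks

One fixed scaling makes average consensus possible on every strongly connected graph, but its optimal cost is exponential in the worst case and is NP-hard to approximate. Negative gains remove the exponential cost on some graphs, though not on all. A second scaling recovers the worst-case order of unrestricted edge weights.

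Three questions remain. First, for signed and complex gains, our lower bound concerns accumulated error. It does not exclude a fast asymptotic rate after an exponentially large transient. Second, we considered one scalar state per node, and did not determine what time-invariant node filters with more memory can achieve on one channel. Third, Algorithm 1 uses the whole graph, and it would be useful to obtain comparable gains from a simple distributed iteration.

## References

[1] A. D. Domínguez-García and C. N. Hadjicostis, "Distributed matrix scaling and application to average consensus in directed graphs," *IEEE Trans. Autom. Control*, vol. 58, no. 3, 2013.

[2] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Systems and Control Letters*, vol. 53, no. 1, 2004.

[3] B. Gharesifard and J. Cortés, "Distributed strategies for generating weight-balanced and doubly stochastic digraphs," *European Journal of Control*, vol. 18, no. 6, 2012.

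[4] F. Molinari, S. Stańczak, and J. Raisch, "Exploiting the superposition property of wireless communication for average consensus problems in multi-agent systems," arXiv:1804.10418, 2018.

[5] R. Sinkhorn and P. Knopp, "Concerning nonnegative matrices and doubly stochastic matrices," *Pacific J. Math.*, vol. 21, no. 2, 1967.

[6] B. Charron-Bost, M. Függer, and T. Nowak, "Approximate consensus in highly dynamic networks: The role of averaging algorithms," arXiv:1408.0620, 2014.

[7] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*. Cambridge University Press, 1991.

[8] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," in *Proc. IEEE FOCS*, 2003.

[9] E. E. Osborne, "On pre-conditioning of matrices," *J. ACM*, vol. 7, no. 4, 1960.

[10] M. R. Garey and D. S. Johnson, *Computers and Intractability*. W. H. Freeman, 1979.

[11] T. Charalambous and C. N. Hadjicostis, "Distributed formation of balanced and bistochastic weighted digraphs in multi-agent systems," arXiv:1210.4383, 2012.

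[12] A. Olshevsky and J. N. Tsitsiklis, "Convergence speed in distributed consensus and averaging," *SIAM J. Control Optim.*, vol. 48, no. 1, 2009.

[13] L. Liang, X. Huang, R. Xin, and K. Yuan, "Understanding the influence of digraphs on decentralized optimization: Effective metrics, lower bound, and optimal algorithm," arXiv:2312.04928, 2023.

[14] L. Reichel and L. N. Trefethen, "Eigenvalues and pseudo-eigenvalues of Toeplitz matrices," *Linear Algebra Appl.*, vols. 162–164, 1992.

[15] V. Blondel and J. N. Tsitsiklis, "NP-hardness of some linear control design problems," *SIAM J. Control Optim.*, vol. 35, no. 6, 1997.

[16] R. Kumar, A. Tomkins, S. Vassilvitskii, and E. Vee, "Inverting a steady-state," in *Proc. ACM WSDM*, 2015.

[17] S. Ikeda, I. Kubo, and M. Yamashita, "The hitting and cover times of random walks on finite graphs using local degree information," *Theoretical Computer Science*, vol. 410, no. 1, 2009.

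[18] P. Diaconis and D. Stroock, "Geometric bounds for eigenvalues of Markov chains," *Ann. Appl. Probab.*, vol. 1, no. 1, 1991.
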